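\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\CW}{\mathcal{CW}}
\newcommand{\SCW}{\mathcal{SCW}}
\newcommand{\DKL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\ccpl}{\mathrm{Cpl}_{\mathrm{c}}}
\newcommand{\bccpl}{\mathrm{Cpl}_{\mathrm{bc}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\law}{\operatorname{Law}}
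\newcommand{\F}{\mathrm{F}}

\title{Causal versus adapted Wasserstein distance on Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adapted Wasserstein distance requires one coupling that is causal in both directions. The symmetrized causal distance allows a different coupling for each direction, and is known to induce the same topology. We determine how far apart the two distances can be when one marginal is Gaussian. Consider a real-valued Gaussian process with $T$ time steps and covariance of norm at most one, and an arbitrary second process at symmetrized causal distance $\delta$. Then their adapted distance is at most $\delta+3\min\{(T\delta)^{1/2},(T\delta)^{1/3}\}$. This is optimal up to a universal factor, jointly in $T\ge3$ and $\delta$. The inequality needs no lower bound on the covariance, and it extends to multidimensional processes and to entropic regularization. Per time step, it gives a horizon-free comparison with sharp exponent $1/3$. Between two Gaussians, the best Lipschitz constant grows like the cube root of the condition number.
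\end{abstract}

\section{Introduction}\label{sec:intro}

A causal coupling simulates one stochastic process from another without looking into the future. It lets us transfer strategies from one model to the other, and so yields one-sided estimates for stochastic optimization problems. There are two standard ways to obtain a symmetric distance from this notion. In this paper we compare them in the Gaussian setting of Acciaio--Hou--Pammer \cite{AHP} and Gunasingam--Wong \cite{GW}.

Let $\mu,\nu$ be laws on $\R^{dT}$ of $d$-dimensional processes with $T$ time steps, and let $\lambda\ge0$. The entropic causal distance is given by
\begin{equation}\label{eq:CW}
\CW_{2,\lambda}^2(\mu,\nu)\coloneqq\inf_{\pi\in\ccpl(\mu,\nu)}\int|x-y|^2\,d\pi+\lambda\DKL(\pi|\mu\otimes\nu),
\end{equation}
where $\ccpl(\mu,\nu)$ is the set of couplings that are causal from $\mu$ to $\nu$; see Definition~\ref{def:causal}. Restricting the infimum to couplings that are causal in both directions gives the entropic adapted distance $\AW_{2,\lambda}$. Using a separate coupling for each direction gives the symmetrized causal distance
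\[
\SCW_{2,\lambda}(\mu,\nu)\coloneqq\CW_{2,\lambda}(\mu,\nu)+\CW_{2,\lambda}(\nu,\mu)\le2\AW_{2,\lambda}(\mu,\nu).
\]
We omit $\lambda$ when it is zero.

The closed form of $\AW_{2,\lambda}$ in \cite{AHP} rests on the following observation \cite[Theorem~2.2]{AHP}. Under a coupling of two Gaussian processes, causality in one direction makes the cross-covariance of the innovations block lower triangular. Causality in the other direction makes it block upper triangular, so it is block diagonal. If the two constraints are met by two \emph{different} couplings, the argument breaks down. We are left with two triangular matrices, and either may resemble a shift. How much control over $\AW_{2,\lambda}$ remains?

Theorems~\ref{thm:upper} and~\ref{thm:lower} answer this question, and only one marginal has to be Gaussian. For real-valued processes they read as follows.

\begin{theorem}\label{thm:intro}
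Let $\mu=\calN(a,A)$ be a Gaussian on $\R^T$ with $\|A\|_2\le1$, let $\nu\in\calP_2(\R^T)$ and $\lambda\ge0$. If $\SCW_{2,\lambda}(\mu,\nu)\le\delta$, then
\begin{equation}\label{eq:intro}
\AW_{2,\lambda}(\mu,\nu)\le\delta+3\min\big\{(T\delta)^{1/2},(T\delta)^{1/3}\big\}.
\end{equation}
Conversely, for all $T\ge3$ and $0<\delta\le\sqrt T$ there are non-degenerate Gaussians $\mu,\nu$ on $\R^T$, with covariances of norm at most one, such that
\[
\SCW_2(\mu,\nu)\le\delta,\qquad
\AW_2(\mu,\nu)\ge\tfrac1{11}\min\big\{(T\delta)^{1/2},(T\delta)^{1/3}\big\}.
\]
\end{theorem}

For $\delta\le\sqrt T$ the minimum in \eqref{eq:intro} dominates $\delta$. For larger $\delta$ the right-hand side is at most $4\delta$, which matches the trivial lower bound. Thus, at $\lambda=0$, the worst case is determined up to a universal factor. For a fixed non-degenerate Gaussian there is also a linear comparison, and we find the order of its constant.

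\begin{theorem}\label{thm:kappa}
Let $\mu=\calN(a,A)$ be a non-degenerate Gaussian on $\R^{dT}$, with condition number $\kappa=\|A\|_2\|A^{-1}\|_2$.
\begin{enumerate}[label=(\roman*)]
\item For every $\nu\in\calP_2(\R^{dT})$, we have $\AW_2(\mu,\nu)\le\kappa^{1/2}\,\CW_2(\mu,\nu)$.
\item For every non-degenerate Gaussian $\nu$, we have $\AW_2(\mu,\nu)\le10\,\kappa^{1/3}\,\SCW_2(\mu,\nu)$.
\end{enumerate}
Neither exponent can be lowered if the constant is to be universal. The exponent in (i) remains optimal if $\nu$ is required to be Gaussian. It also remains optimal if $\nu$ is arbitrary and $\CW_2$ is replaced by $\SCW_2$.
\end{theorem}

We now relate these statements to earlier comparisons between transport distances.

\medskip
\noindent$\diamond$ \emph{Qualitative vs quantitative equivalence.}
Backhoff-Veraguas--Bartl--Beiglb\"ock--Eder \cite{BBBE} proved that $\SCW_2$ and $\AW_2$ induce the same topology. (They symmetrize with a maximum rather than a sum.) Pammer \cite{Pam} gave a compactness proof that covers general filtrations. These results concern a fixed horizon and provide no rate. The closest quantitative statement we know is due to Backhoff--Beiglb\"ock--Lin--Zalashko \cite{BBLZ}: for separable costs and a source with independent coordinates, the causal and bi-causal values agree. The inequality in Theorem~\ref{thm:kappa}(i) is their result after a change of variables, and we include it for comparison. It gives no information as $A$ degenerates, whereas \eqref{eq:intro} holds uniformly, also for singular $A$.

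\medskip
\noindent$\diamond$ \emph{Fixed vs growing horizon.}
For fixed $T\ge3$ and $\delta\to0$, the optimal H\"older exponent is $1/2$. For long time series it is more natural to measure the cost per step. Theorem~\ref{thm:upper} then gives, for all $d$ and $T$,
\begin{equation}\label{eq:perstep}
\frac{\AW_{2,\lambda}(\mu,\nu)}{\sqrt{dT}}\le s+3\|A\|_2^{1/3}s^{1/3},
\qquad s\coloneqq\frac{\SCW_{2,\lambda}(\mu,\nu)}{\sqrt{dT}},
\end{equation}
and the exponent $1/3$ cannot be increased. In particular, \eqref{eq:perstep} holds uniformly in the horizon for every stationary Gaussian process with bounded spectral density. A bound on the covariance alone is not enough for this: for mixtures of Gaussians there is no horizon-free modulus at all (Example~\ref{ex:mixture}).

\medskip
\noindent$\diamond$ \emph{Two causal distances vs one, or none.}
The adapted distance can be bounded in terms of the classical Wasserstein distance if the laws have regular kernels \cite{BLPW} or regular densities \cite{AHP2}. We assume nothing on $\nu$ beyond a second moment, and no bound on the regularity of the kernels of $\mu$. In this generality neither $\W_2$ nor a single causal distance controls $\AW_2$ (Example~\ref{ex:oneside}).

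\medskip
The proof turns a causal coupling into a bi-causal one by resampling the innovations. To bound the cost of doing so, we apply the two causal couplings alternately many times. Each round trip forgets a part of every innovation, and the parts forgotten in different rounds are orthogonal. Since the path moves little in one round, these parts must have little effect on it. The orthogonality is modelled on wandering subspaces in the Wold decomposition. The square-root estimate quantifies the familiar fact that a martingale with equal initial and terminal laws is constant; compare \cite{Pam}.

Further work on the Gaussian case includes \cite{ABGHP,GW2}, which extend the closed form of $\AW_2$ to degenerate and filtered processes, and \cite{TX}, which reduces the one-sided entropic problem to an optimization over covariance matrices.

\paragraph{Notations.}
A path is written $x=(x_1,\dots,x_T)$ with $x_t\in\R^d$, and $x_{s:t}=(x_s,\dots,x_t)$. The set $\calP_2(\R^{dT})$ consists of the laws with finite second moment, and $\DKL$ is the relative entropy. For a random vector $U$ we put $\|U\|=\E[|U|^2]^{1/2}$. For $L\in\R^{dT\times dT}$, we write $L_{s,t}\in\R^{d\times d}$ for its blocks and $L_t\in\R^{dT\times d}$ for its $t$-th block \emph{column}, so that $Lz=\sum_tL_tz_t$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_\F$ and $\|\cdot\|_*$. A contraction is a matrix of spectral norm at most one. In this notation, \cite[Theorem~2.4]{AHP} states that non-degenerate Gaussians $\mu=\calN(a,LL^\top)$ and $\nu=\calN(b,MM^\top)$ with Cholesky factors $L,M$ satisfy
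\begin{equation}\label{eq:closed}
\AW_2^2(\mu,\nu)=|a-b|^2+\sum_{t=1}^T\big(\|L_t\|_\F^2+\|M_t\|_\F^2-2\|M_t^\top L_t\|_*\big).
\end{equation}

\section{Main results}\label{sec:main}

\begin{definition}\label{def:causal}
A coupling $\pi=\law(X,Y)$ of $\mu$ and $\nu$ is causal, written $\pi\in\ccpl(\mu,\nu)$, if $Y_{1:t}$ and $X$ are conditionally independent given $X_{1:t}$ for every $t$. It is bi-causal, written $\pi\in\bccpl(\mu,\nu)$, if moreover $\law(Y,X)\in\ccpl(\nu,\mu)$.
\end{definition}

Our upper bound uses only one feature of Gaussian laws. We call $\mu$ \emph{linear} if it is the law of
\begin{equation}\label{eq:linear}
X=a+LZ,
\end{equation}
where $L$ is invertible and block lower triangular, and the innovations $Z_1,\dots,Z_T$ are independent, centered and square-integrable. Every Gaussian law, degenerate or not, is linear: take $Z_t=X_t-\E[X_t|X_{1:t-1}]$, so that the diagonal blocks of $L$ are identity matrices. Since $X$ and $Z$ generate the same filtration, $\law(X,Y)$ is causal if and only if
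\begin{equation}\label{eq:causal}
Z_{t+1:T}\text{ is independent of }(Z_{1:t},Y_{1:t})\quad\text{for all }t<T.
\end{equation}

The next theorem associates a bi-causal coupling with every causal one.

\begin{theorem}[Resampling the innovations]\label{thm:resample}
Let $\mu$ be linear, $\nu\in\calP_2(\R^{dT})$ and $(X,Y)\sim\pi\in\ccpl(\mu,\nu)$. Let $K_t(Y_{1:t},\cdot)$ be the conditional law of $Z_t$ given $Y_{1:t}$. Conditionally on $(X,Y)$, draw $\tilde Z_1,\dots,\tilde Z_T$ independently with $\tilde Z_t\sim K_t(Y_{1:t},\cdot)$, and put $\tilde X=a+L\tilde Z$. Then $\tilde\pi\coloneqq\law(\tilde X,Y)$ belongs to $\bccpl(\mu,\nu)$, and
\[
\DKL(\tilde\pi|\mu\otimes\nu)\le\DKL(\pi|\mu\otimes\nu).
\]
\end{theorem}

\begin{proof}
Write $\gamma_t=\law(Z_t)$. The conditional law of $\tilde Z_{1:t}$ given $Y$ depends only on $Y_{1:t}$. This is causality from $Y$ to $\tilde X$. It implies that $Y_t$ has the same conditional law given $(\tilde Z_{1:t-1},Y_{1:t-1})$ as given $Y_{1:t-1}$. Therefore
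\[
\law(\tilde Z_t|\tilde Z_{1:t-1},Y_{1:t-1})=\E[K_t(Y_{1:t},\cdot)|Y_{1:t-1}]=\law(Z_t|Y_{1:t-1})=\gamma_t,
\]
where the last step uses \eqref{eq:causal}. It follows that $\tilde Z$ has the law of $Z$ and that $(\tilde Z,Y)$ satisfies \eqref{eq:causal}. Hence $\tilde\pi\in\bccpl(\mu,\nu)$. Finally,
\begin{align*}
\DKL(\tilde\pi|\mu\otimes\nu)&=\sum_t\E\,\DKL\big(\law(Z_t|Y_{1:t})\,\big|\,\gamma_t\big)
\le\sum_t\E\,\DKL\big(\law(Z_t|Y)\,\big|\,\gamma_t\big)\\
&\le\E\,\DKL\big(\law(Z|Y)\,\big|\,\gamma_1\otimes\dots\otimes\gamma_T\big)=\DKL(\pi|\mu\otimes\nu).
\end{align*}
The first inequality is convexity of relative entropy, and the second is its superadditivity with respect to a product reference measure.
\end{proof}

In general $\tilde X$ can be far from $X$. The main point of the paper is that this cannot happen if there is also a cheap causal coupling in the opposite direction, although that coupling plays no role in the construction of $\tilde X$. For $\pi\in\ccpl(\mu,\nu)$ and $\pi'\in\ccpl(\nu,\mu)$, define the cost of a round trip by
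\[
\delta(\pi,\pi')\coloneqq\Big(\int|x-y|^2d\pi\Big)^{1/2}+\Big(\int|x-y|^2d\pi'\Big)^{1/2}.
\]

\begin{theorem}[Cost of resampling]\label{thm:cost}
In the setting of Theorem~\ref{thm:resample}, suppose that the covariance matrix $A$ of $\mu$ satisfies $\|A\|_2\le\sigma^2$. Let $\pi'\in\ccpl(\nu,\mu)$ and $\delta\ge\delta(\pi,\pi')$. Then
\begin{align}
\|X-\tilde X\|^2&\le\frac{4\sigma^2dT}{n}+(n-1)^2\delta^2\qquad\text{for every integer }n\ge1,\label{eq:many}\\
\|X-\tilde X\|^2&\le4\delta^2+8\sigma\sqrt d\,T\delta.\label{eq:one}
\end{align}
\end{theorem}

Theorem~\ref{thm:cost} is proved in Section~\ref{sec:proof}. We first deduce the comparison of the distances. For $\sigma>0$ and $\delta\ge0$, set
\[
\omega(\delta)\coloneqq\min\big\{(\sigma\sqrt d\,T\delta)^{1/2},(\sigma^2dT\delta)^{1/3}\big\}
=\sigma\sqrt d\,\min\{u^{1/2},u^{1/3}\},\qquad u\coloneqq\frac{T\delta}{\sigma\sqrt d}.
\]

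\begin{theorem}[Comparison of the distances]\label{thm:upper}
Let $\mu$ be a linear law on $\R^{dT}$, for instance a Gaussian, whose covariance matrix has spectral norm at most $\sigma^2$. Then, for all $\nu\in\calP_2(\R^{dT})$ and $\lambda\ge0$,
\[
\AW_{2,\lambda}(\mu,\nu)\le\CW_{2,\lambda}(\mu,\nu)+3\,\omega\big(\SCW_{2,\lambda}(\mu,\nu)\big).
\]
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:lower}
Let $d\ge1$, $T\ge3$, $\sigma>0$ and $0<\delta\le\sigma\sqrt{dT}$. There are non-degenerate centered Gaussians $\mu,\nu$ on $\R^{dT}$, whose covariance matrices have spectral norm at most $\sigma^2$, such that
\[
\SCW_2(\mu,\nu)\le\delta\qquad\text{and}\qquad\AW_2(\mu,\nu)\ge\tfrac1{11}\,\omega(\delta).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $T=1$, all couplings are bi-causal, so assume $T\ge2$. Fix $\delta>\SCW_{2,\lambda}(\mu,\nu)$. Relative entropy is non-negative. Hence $\delta(\pi,\pi')\le\delta$ whenever $\pi$ and $\pi'$ are sufficiently close to optimal for $\CW_{2,\lambda}(\mu,\nu)$ and $\CW_{2,\lambda}(\nu,\mu)$. For such couplings let $\rho=\|X-\tilde X\|$.

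Take $n=\lceil x\rceil$ in \eqref{eq:many}, with $x=(2\sigma^2dT/\delta^2)^{1/3}$. This gives
\[
\rho^2\le4\sigma^2dT/x+x^2\delta^2=3(2\sigma^2dT\delta)^{2/3}\le9\sigma^2d\,u^{2/3}.
\]
If $u\le1$, then $4\delta^2=4\sigma^2d\,u^2/T^2\le\sigma^2d\,u$, and \eqref{eq:one} gives $\rho^2\le9\sigma^2d\,u$. Thus $\rho\le3\omega(\delta)$ in all cases. By Theorem~\ref{thm:resample},
\begin{align*}
\AW_{2,\lambda}(\mu,\nu)&\le\big((\|X-Y\|+\rho)^2+\lambda\DKL(\pi|\mu\otimes\nu)\big)^{1/2}\\
&\le\big(\|X-Y\|^2+\lambda\DKL(\pi|\mu\otimes\nu)\big)^{1/2}+3\omega(\delta).
\end{align*}
Let $\pi$ run through a minimizing sequence, and then let $\delta$ decrease to $\SCW_{2,\lambda}(\mu,\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose we replace both processes of a Gaussian pair by $r$ independent copies, run either one after another or in parallel. By \eqref{eq:closed}, this multiplies $\AW_2$ by $\sqrt r$. It multiplies $\SCW_2$ by at most $\sqrt r$, since products of causal couplings are causal. The norms of the covariances do not change. Using $d$ parallel copies and scaling, we may therefore assume $d=\sigma=1$, so that $u=T\delta\le T^{3/2}$. We may also use fewer than $T$ steps, and fill the remaining ones with independent standard Gaussians in both processes.

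Multiply the processes of Example~\ref{ex:main} by $1/2$. For every integer $m\ge6$ and every $0<\eta\le1/m$, the choice $n=\lfloor(m-4)/2\rfloor\ge m/7$ yields a pair with at most $m$ steps, covariances of norm at most one, and
\begin{equation}\label{eq:block}
\SCW_2\le\eta,\qquad\AW_2^2\ge m\eta/7.
\end{equation}

\medskip\noindent\emph{Case 1} ($T\ge6$, $u\le1$): Take $m=T$ and $\eta=\delta$. Then $\AW_2^2\ge u/7$.

\medskip\noindent\emph{Case 2} ($T\ge6$, $u>1$): Put $r=\lfloor\min\{u^{2/3},T/6\}\rfloor\ge1$. Since $u^{2/3}\le T$, we have $r\ge u^{2/3}/12$. Run $r$ consecutive copies of the pair \eqref{eq:block}, with $m=\lfloor T/r\rfloor\ge6$ and $\eta=r/T$. Then $6/7\le m\eta\le1$, and
\[
\SCW_2\le r^{3/2}/T\le\delta,\qquad\AW_2^2\ge6r/49\ge u^{2/3}/98.
\]

\medskip\noindent\emph{Case 3} ($3\le T\le5$): Multiply the processes of Example~\ref{ex:three} by $1/2$, and take $\eta=\min\{\delta,1\}\ge\delta/\sqrt5$. Then $\SCW_2\le\delta$ and $\AW_2^2=\eta/4\ge u/45$.
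\end{proof}

\subsection{On the dependence on the condition number}\label{subsec:kappa}

When both marginals are Gaussian, two cheap causal couplings force each Cholesky factor to be close to the other one multiplied by a block diagonal contraction. The following statement is also proved in Section~\ref{sec:proof}.

\begin{proposition}\label{prop:diag}
Let $\mu=\calN(0,LL^\top)$ and $\nu=\calN(0,MM^\top)$ be non-degenerate, with Cholesky factors $L,M$, and let $\kappa$ be the condition number of $LL^\top$. For all $\pi\in\ccpl(\mu,\nu)$ and $\pi'\in\ccpl(\nu,\mu)$ there are block diagonal contractions $\bar P,\bar Q$ with
\[
\max\big\{\|L-M\bar P\|_\F,\|M-L\bar Q\|_\F\big\}\le5\kappa^{1/3}\delta(\pi,\pi').
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
Translating both laws, we assume $a=0$. Let $L$ be the Cholesky factor of $A$.

(i) Let $(X,Y)\sim\pi\in\ccpl(\mu,\nu)$ and apply Theorem~\ref{thm:resample}. The pairs $(\tilde Z_t,Y_{1:t})$ and $(Z_t,Y_{1:t})$ have the same law, and $(L^{-1}Y)_t$ is a function of $Y_{1:t}$. Hence
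\[
\|\tilde X-Y\|\le\|L\|_2\|\tilde Z-L^{-1}Y\|=\|L\|_2\|Z-L^{-1}Y\|\le\kappa^{1/2}\|X-Y\|.
\]

(ii) A mean $b$ of $\nu$ adds $|b|^2$ to $\AW_2^2$ and to both squared causal distances, and thus at least $|b|^2$ to $\SCW_2^2$. So we may assume $b=0$. We use the inequality of Araki--Yamagami \cite{AY}: for matrices $C,D$ of the same size,
\[
\|(CC^\top)^{1/2}-(DD^\top)^{1/2}\|_\F\le\sqrt2\,\|C-D\|_\F.
\]
Take $\bar P,\bar Q$ from Proposition~\ref{prop:diag}. Fix $t$ and set
\[
R=(L_tL_t^\top)^{1/2},\qquad S=(M_tM_t^\top)^{1/2},\qquad S'=(M_t\bar P_{t,t}\bar P_{t,t}^\top M_t^\top)^{1/2}.
\]
The square root is operator monotone, so $S'\preceq S$. The positive part $\Delta=(R-S)_+$ therefore satisfies $\|\Delta\|_\F^2=\tr(\Delta(R-S))\le\tr(\Delta(R-S'))$. It follows that
\[
\|(R-S)_+\|_\F\le\|R-S'\|_\F\le\sqrt2\,\|L_t-M_t\bar P_{t,t}\|_\F.
\]
In the same way, $\|(S-R)_+\|_\F\le\sqrt2\,\|M_t-L_t\bar Q_{t,t}\|_\F$.

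The matrices $M_t^\top L_t$ and $SR$ have the same non-zero singular values, so $\|M_t^\top L_t\|_*\ge\tr(SR)$. Thus the $t$-th summand in \eqref{eq:closed} is at most $\|R-S\|_\F^2$. Summing over $t$, we find
\[
\AW_2^2(\mu,\nu)\le2\|L-M\bar P\|_\F^2+2\|M-L\bar Q\|_\F^2\le100\,\kappa^{2/3}\delta(\pi,\pi')^2.
\]
Taking the infimum over $\pi,\pi'$ proves (ii).

The exponent in (ii) is optimal by Example~\ref{ex:main}. The two optimality claims for (i) follow from Examples~\ref{ex:oneside} and~\ref{ex:hidden}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:cost} and Proposition~\ref{prop:diag}}\label{sec:proof}

Both proofs use the same construction. Given $\pi\in\ccpl(\mu,\nu)$ and $\pi'\in\ccpl(\nu,\mu)$, let
\[
(W^0,W^1,W^2,W^3,\dots)=(X^0,Y^0,X^1,Y^1,\dots)
\]
be the Markov chain of paths in which $(X^k,Y^k)\sim\pi$ and $(Y^k,X^{k+1})\sim\pi'$ for all $k$. If $\delta\ge\delta(\pi,\pi')$, the triangle inequality gives
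\begin{equation}\label{eq:drift}
\|X^k-X^0\|\le k\delta,\qquad\|Y^k-X^0\|\le(k+1)\delta.
\end{equation}
Let $\calH^j_t$ be the $\sigma$-algebra generated by $(W^i_{1:t})_{i\ge j}$. It decreases in $j$. Part (i) of the next lemma is a form of the known fact that causal couplings can be composed; see \cite[Lemma~3.1]{EP}.

\begin{lemma}\label{lem:chain}
Fix $t\le T$.
\begin{enumerate}[label=(\roman*)]
\item If $V$ is an integrable function of $(W^0,\dots,W^j)$, then $\E[V|\calH^j_t]=\E[V|W^j_{1:t}]$.
\item For each $j$, let $V^j$ be a square-integrable vector-valued function of $W^j_{1:t}$, and put $D^j=V^j-\E[V^j|W^{j+1}_{1:t}]$. Then $D^j$ is $\calH^j_t$-measurable and $\E[D^j|\calH^{j+1}_t]=0$. In particular, $\E[D^j(D^i)^\top]=0$ for $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For bounded measurable $g$, the Markov property and causality give
\[
\E[g(W^{i+1}_{1:t})|W^0,\dots,W^i]=\E[g(W^{i+1}_{1:t})|W^i_{1:t}].
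\]
Apply this successively for $i=j+m-1,\dots,j$. It shows that the conditional expectation of a product $\prod_{i=j}^{j+m}g_i(W^i_{1:t})$ given $(W^0,\dots,W^j)$ is a function of $W^j_{1:t}$. By a monotone class argument, $\calH^j_t$ and $(W^0,\dots,W^j)$ are conditionally independent given $W^j_{1:t}$. This proves (i).

In (ii), measurability is clear, and the conditional mean vanishes by (i) applied with $j+1$. For $i>j$ the vector $D^i$ is $\calH^{j+1}_t$-measurable, which gives the orthogonality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Translating both laws, we assume $a=0$.

\medskip\noindent\emph{Step 1: Two expressions for the cost.}
Define
\begin{gather*}
\zeta_t\coloneqq Z_t-\E[Z_t|Y_{1:t}],\qquad\rho\coloneqq\|X-\tilde X\|,\\
\alpha\coloneqq\|L\zeta\|,\qquad\beta\coloneqq\Big(\sum_t\|L_t\zeta_t\|^2\Big)^{1/2}.
\end{gather*}
We have
\[
X-\tilde X=L\zeta-\sum_tL_t\big(\tilde Z_t-\E[Z_t|Y_{1:t}]\big).
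\]
Given $(X,Y)$, the terms of the last sum are independent and centered. Moreover, the $t$-th term has the same law as $L_t\zeta_t$. This gives the first identity below. For the second, note that $\|X\|=\|\tilde X\|$ implies $\rho^2=2\E[X\cdot(X-\tilde X)]$. Thus
\begin{equation}\label{eq:two}
\rho^2=\alpha^2+\beta^2\qquad\text{and}\qquad\rho^2=2\E[X\cdot L\zeta].
\end{equation}
By the first identity and the Cauchy--Schwarz inequality, for $p,q\ge0$,
\begin{equation}\label{eq:self}
\rho^2\le p\alpha+q\beta\quad\Longrightarrow\quad\rho^2\le p^2+q^2.
\end{equation}
Let $\Pi_t$ be the orthogonal projection of $\R^{dT}$ onto the range of $L_t$. It has rank $d$, so
\begin{equation}\label{eq:proj}
\|\Pi_tX^k\|^2=\tr(\Pi_tA)\le\sigma^2d\qquad\text{for all }k.
\end{equation}

\medskip\noindent\emph{Step 2: Many round trips.}
Let $\zeta^k$ be obtained from $(X^k,Y^k)$ as $\zeta$ is from $(X,Y)$. Adding $n$ copies of the second identity in \eqref{eq:two}, we get
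\begin{equation}\label{eq:sum}
\frac{n\rho^2}2=\sum_{k=0}^{n-1}\E\big[(X^k-X^0)\cdot L\zeta^k\big]
+\sum_{t=1}^T\E\Big[\Pi_tX^0\cdot\sum_{k=0}^{n-1}L_t\zeta^k_t\Big].
\end{equation}
By \eqref{eq:drift}, the first sum is at most $\frac12n(n-1)\delta\alpha$. For fixed $t$, Lemma~\ref{lem:chain}(ii) shows that $\zeta^0_t,\dots,\zeta^{n-1}_t$ are uncorrelated. Hence $\|\sum_kL_t\zeta^k_t\|=\sqrt n\,\|L_t\zeta_t\|$. By \eqref{eq:proj}, the second sum in \eqref{eq:sum} is therefore at most
\[
\sigma\sqrt{dn}\sum_t\|L_t\zeta_t\|\le\sigma\sqrt{dnT}\,\beta.
\]
We arrive at $\rho^2\le(n-1)\delta\alpha+2\sigma\sqrt{dT/n}\,\beta$, and \eqref{eq:self} yields \eqref{eq:many}.

\medskip\noindent\emph{Step 3: One round trip.}
Put
\[
U_t\coloneqq\E[\Pi_tX^1|\calH^0_t]-\E[\Pi_tX^1|X^1_{1:t}].
\]
Since $X^0$ and $X^1$ have the same law, Lemma~\ref{lem:chain}(i) gives
\[
\big\|\E[\Pi_tX^1|X^1_{1:t}]\big\|=\big\|\E[\Pi_tX^0|X^0_{1:t}]\big\|=\big\|\E[\Pi_tX^0|\calH^0_t]\big\|.
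\]
By Pythagoras' theorem, \eqref{eq:drift} and \eqref{eq:proj},
\begin{align*}
\|U_t\|^2&=\big\|\E[\Pi_tX^1|\calH^0_t]\big\|^2-\big\|\E[\Pi_tX^0|\calH^0_t]\big\|^2\\
&\le\|X^1-X^0\|\big(\|\Pi_tX^1\|+\|\Pi_tX^0\|\big)\le2\sigma\sqrt d\,\delta.
\end{align*}
By Lemma~\ref{lem:chain}(ii), $\zeta^0_t$ is $\calH^0_t$-measurable and has conditional mean zero given $X^1_{1:t}$. Hence $\E[X^1\cdot L_t\zeta^0_t]=\E[U_t\cdot L_t\zeta^0_t]$, and \eqref{eq:two} gives
\[
\rho^2=2\E\big[(X^0-X^1)\cdot L\zeta^0\big]+2\sum_t\E[U_t\cdot L_t\zeta^0_t]
\le2\delta\alpha+2\big(2\sigma\sqrt d\,T\delta\big)^{1/2}\beta.
\]
Now \eqref{eq:self} yields \eqref{eq:one}.
\end{proof}

For the second proof we need an elementary bound. If $U,V$ are square-integrable random vectors, then
\begin{equation}\label{eq:cov}
\|\E[UV^\top]\|_\F\le\|U\|\,\|\E[VV^\top]\|_2^{1/2},
\end{equation}
and the same holds with $U$ and $V$ exchanged on the right. Indeed, for every matrix $C$ we have $\E[U\cdot CV]\le\|U\|\,\|C\|_\F\|\E[VV^\top]\|_2^{1/2}$.

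\begin{proof}[Proof of Proposition~\ref{prop:diag}]
Write $\delta=\delta(\pi,\pi')$, $Z^k=L^{-1}X^k$ and $G^k=M^{-1}Y^k$.

\medskip\noindent\emph{Step 1: Reduction to Gaussian couplings.}
This is the one-sided version of \cite[Theorem~2.2]{AHP}. The matrices $P=\E[G^0(Z^0)^\top]$ and $Q=\E[Z^1(G^0)^\top]$ are contractions, and they are block lower triangular by \eqref{eq:causal}. For independent standard Gaussian vectors $Z,N$, put $G=PZ+(I-PP^\top)^{1/2}N$. Then $\law(LZ,MG)$ is a Gaussian causal coupling with the same covariance as $\pi$, and hence the same cost. The same applies to $\pi'$. We may therefore assume that both couplings are Gaussian.

\medskip\noindent\emph{Step 2: The residuals.}
Let $\bar P=\diag(P_{1,1},\dots,P_{T,T})$, and define $\bar Q$ likewise. Both are contractions. Set
\[
\zeta^k\coloneqq Z^k-\bar P^\top G^k,\qquad\theta^k\coloneqq G^k-\bar Q^\top Z^{k+1}.
\]
Gaussian conditioning and triangularity show that
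\[
\zeta^k_t=Z^k_t-\E[Z^k_t|Y^k_{1:t}],\qquad\theta^k_t=G^k_t-\E[G^k_t|X^{k+1}_{1:t}].
\]
By Lemma~\ref{lem:chain}(ii), $\|\sum_{k<n}\zeta^k\|=\sqrt n\,\|\zeta^0\|$ and $\|\sum_{k<n}\theta^k\|=\sqrt n\,\|\theta^0\|$. The covariance matrices of $\zeta^k$ and $\theta^k$ have spectral norm at most $4$. The Markov property gives $\E[Z^1(Z^0)^\top]=QP$, and so
\begin{equation}\label{eq:res}
\begin{split}
\|\zeta^0\|^2+\|\theta^0\|^2&=\sum_t\big(2d-\|P_{t,t}\|_\F^2-\|Q_{t,t}\|_\F^2\big)\\
&\le2dT-2\tr(QP)=\|Z^1-Z^0\|^2\le\|L^{-1}\|_2^2\,\delta^2.
\end{split}
\end{equation}

\medskip\noindent\emph{Step 3: Averaging.}
For every $k$ we have $\E[Y^k(\zeta^k)^\top]=M(P-\bar P)$. Hence
\[
nM(P-\bar P)=\E\Big[X^0\Big(\sum_{k<n}\zeta^k\Big)^{\!\top}\Big]+\sum_{k<n}\E\big[(Y^k-X^0)(\zeta^k)^\top\big].
\]
By \eqref{eq:cov} and \eqref{eq:res}, the first term has Frobenius norm at most $\sqrt{\kappa n}\,\delta$. By \eqref{eq:cov} and \eqref{eq:drift}, the second has Frobenius norm at most $\sum_{k<n}2(k+1)\delta=n(n+1)\delta$. Also, $L-MP=\E[(X^0-Y^0)(Z^0)^\top]$ has Frobenius norm at most $\delta$. Altogether,
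\[
\|L-M\bar P\|_\F\le\big(\sqrt{\kappa/n}+n+2\big)\delta.
\]
The same bound for $\|M-L\bar Q\|_\F$ follows in the same way from
\[
\E[X^{k+1}(\theta^k)^\top]=L(Q-\bar Q),\qquad M-LQ=\E[(Y^0-X^1)(G^0)^\top],
\]
and $\|X^{k+1}-X^0\|\le(k+1)\delta$. For $n=\lceil\kappa^{1/3}\rceil$ the bound is at most $(2\kappa^{1/3}+3)\delta\le5\kappa^{1/3}\delta$.
\end{proof}

\section{Examples}\label{sec:examples}

The first two examples provide the pairs used in Theorem~\ref{thm:lower}. The others show what goes wrong when an assumption is dropped. Throughout, $d=1$, the vectors $Z,G$ are standard Gaussian, $\mu=\law(X)$ and $\nu=\law(Y)$. We write $\kappa$ for the condition number of the covariance of $\mu$. The variable $N$ is an additional standard Gaussian, independent of the source process. All couplings that we construct are causal because the target at time $t$ is a function of $N$ and of the source up to time $t$.

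\begin{example}[Alternating information]\label{ex:main}
Let $n\ge1$, $T=2n+4$, $0<\eta\le1/n$ and $\varepsilon=\eta/(4\sqrt n)$. For $z\in\R^T$ write
\[
o(z)=z_3+z_5+\dots+z_{2n+1},\qquad e(z)=z_4+z_6+\dots+z_{2n+2}.
\]
Put $X_t=\varepsilon Z_t$ and $Y_t=\varepsilon G_t$ for $t\le T-2$, and
\begin{align*}
X_{T-1}&=Z_1+\sqrt\eta\,o(Z)+Z_{T-1},&X_T&=Z_2+\sqrt\eta\,e(Z)+Z_T,\\
Y_{T-1}&=G_1+\sqrt\eta\,e(G)+G_{T-1},&Y_T&=G_2+\sqrt\eta\,o(G)+G_T.
\end{align*}
Both processes learn about their last two values in small alternating steps, but in opposite order. We claim that both covariances have norm at most $4$, and that
\begin{equation}\label{eq:exmain}
\AW_2^2(\mu,\nu)=4n\eta,\qquad\SCW_2(\mu,\nu)\le2\eta,\qquad\kappa\le448\,n/\eta^2.
\end{equation}

The definitions have the form $X=LZ$ and $Y=MG$ with Cholesky factors $L,M$. The last two rows of $L$ are orthogonal, with squared length $2+n\eta\le3$. Hence $\|L\|_2^2\le3+\varepsilon^2\le4$, and likewise for $M$. If $x=Lz$, then $|z_{1:T-2}|\le|x|/\varepsilon$ and $|z_{T-1:T}|\le(1+\sqrt2)|x|/\varepsilon$. So $\|L^{-1}\|_2^2\le7/\varepsilon^2$, which gives the bound on $\kappa$. The columns $1,2,T-1,T$ of $L$ and $M$ coincide. The other $2n$ columns satisfy $|L_t|^2=|M_t|^2=\varepsilon^2+\eta$ and $M_t^\top L_t=\varepsilon^2$. Formula \eqref{eq:closed} now gives the value of $\AW_2^2$.

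To simulate $Y$ from $X$, we delay the small steps by one unit of time and compensate at both ends. With $s=\sqrt{1+\eta}$, set
\begin{gather*}
G_1=Z_1,\qquad G_2=\frac{Z_2-\sqrt\eta N}s,\qquad G_3=\frac{\sqrt\eta Z_2+N}s,\\
G_t=Z_{t-1}\ \ (4\le t\le T-2),\qquad G_{T-1}=Z_{T-1},\qquad G_T=\frac{\sqrt\eta Z_{T-2}+Z_T}s.
\end{gather*}
Then $G$ is standard Gaussian, $Y_{T-1}=X_{T-1}$ and $Y_T-X_T=(s-1)(Z_2-G_T)$. Since $s-1\le\eta/2$,
\[
\CW_2^2(\mu,\nu)\le2\varepsilon^2(2n+2)+2(s-1)^2\le\eta^2.
\]
To simulate $X$ from $Y$, use the same formulas with the exchanges $Z\leftrightarrow G$, $1\leftrightarrow2$ and $T-1\leftrightarrow T$. The cost is the same, and \eqref{eq:exmain} follows.

For $\eta=1/n$ we obtain $\AW_2/\SCW_2\ge n\ge\kappa^{1/3}/8$. As $n$ is arbitrary, Theorem~\ref{thm:kappa}(ii) has the optimal order.
\end{example}

\begin{example}[Three time steps]\label{ex:three}
Let $0<\eta\le1$, $\varepsilon=\eta/4$, $s=\sqrt{1+\eta}$, and
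\[
X=(\varepsilon Z_1,\ \varepsilon Z_2,\ Z_1+\sqrt\eta Z_2+Z_3),\qquad Y=(\varepsilon G_1,\ \varepsilon G_2,\ G_1+G_3).
\]
Both covariances have norm at most $4$, and $\AW_2^2(\mu,\nu)=\eta$ by \eqref{eq:closed}. Causal couplings in the two directions are given by
\[
G=\Big(Z_1,\ N,\ \frac{\sqrt\eta Z_2+Z_3}s\Big)\qquad\text{and}\qquad
Z=\Big(\frac{G_1-\sqrt\eta N}s,\ \frac{\sqrt\eta G_1+N}s,\ G_3\Big).
\]
Each has $\|X-Y\|^2\le4\varepsilon^2+(s-1)^2\le\eta^2$. Hence $\SCW_2(\mu,\nu)\le2\eta$.
\end{example}

\begin{example}[One direction is not enough]\label{ex:oneside}
For $0<\varepsilon\le1$, let $X=(\varepsilon Z_1,Z_1+Z_2)$ and $Y=(\varepsilon G_1,\sqrt2\,G_2)$. Both covariances have norm at most $3$, and $\kappa\le9/\varepsilon^2$. Formula \eqref{eq:closed} gives $\AW_2(\mu,\nu)\ge1$. On the other hand, $G=(N,(Z_1+Z_2)/\sqrt2)$ shows that
\[
\W_2(\mu,\nu)\le\CW_2(\mu,\nu)\le\sqrt2\,\varepsilon.
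\]
So the exponent in Theorem~\ref{thm:kappa}(i) is optimal for Gaussian pairs. Since either law can serve as the Gaussian marginal, neither causal distance can be omitted from Theorem~\ref{thm:upper}.
\end{example}

\begin{example}[A non-Gaussian second marginal]\label{ex:hidden}
Let $0<\varepsilon\le1$ and $s=\sqrt{1+\varepsilon^2}$. Partition $\R$ into intervals $J$ of length $\varepsilon^2$, and map each $J\times\R$ into $J$ by a Borel injection. This defines a Borel injection $\psi\colon\R^2\to\R$ with $|\psi(x,y)-x|\le\varepsilon^2$. For a standard Gaussian vector $(G_0,\dots,G_3)$, put
\[
X=(\varepsilon Z_1,\ Z_2,\ Z_1+Z_3),\qquad Y=(\varepsilon G_1,\ \psi(G_2,G_0),\ G_1+\varepsilon G_0+G_3).
\]
Again $\kappa\le9/\varepsilon^2$. Note that $Y_2$ reveals both $G_2$ and $G_0$. The causal couplings
\[
G=\Big(\frac{\varepsilon Z_1+N}s,\ \frac{Z_1-\varepsilon N}s,\ Z_2,\ Z_3\Big)
\qquad\text{and}\qquad Z=\Big(G_1,\ G_2,\ \frac{\varepsilon G_0+G_3}s\Big)
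\]
each have $\|X-Y\|^2\le2\varepsilon^2(1-1/s)+\varepsilon^4+(s-1)^2\le\frac94\varepsilon^4$. Hence $\SCW_2(\mu,\nu)\le3\varepsilon^2$.

Under any bi-causal coupling,
\[
\E[Y_3-X_3|X_{1:t},Y_{1:t}]=\E[Y_3|Y_{1:t}]-\E[X_3|X_{1:t}].
\]
The increment of this martingale from $t=1$ to $t=2$ is $\varepsilon G_0$. Thus $\AW_2(\mu,\nu)\ge\varepsilon$, and $\AW_2/\SCW_2\ge1/(3\varepsilon)\ge\kappa^{1/2}/9$. So Theorem~\ref{thm:kappa}(ii) does not extend to arbitrary $\nu$.
\end{example}

\begin{example}[Mixtures of Gaussians]\label{ex:mixture}
Take $X,Y$ from Example~\ref{ex:main} with $\eta=1/n$, and let $J$ be an independent uniform index in $\{1,\dots,n\}$. We build a process with $4n+3$ steps from $X$. Its first value is $J/n$, and the next $2n+2$ values are $\sqrt n\,X_{1:2n+2}$. The remaining values form $n$ pairs. The $J$-th pair is $\sqrt n\,(X_{2n+3},X_{2n+4})$ and all other pairs are zero. Let $\mu_n$ be the law of this process, and build $\nu_n$ from $Y$ in the same way.

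The first coordinate has variance at most $1/4$ and is uncorrelated with the rest. The other two diagonal blocks of the covariance are $n\varepsilon^2I$ and $3I$. Hence both covariances have norm at most $4$. Using the same index on both sides, \eqref{eq:exmain} gives $\SCW_2(\mu_n,\nu_n)\le2/\sqrt n$.

Now condition a bi-causal coupling of $\mu_n$ and $\nu_n$ on the two indices. If they agree, what remains is a bi-causal coupling of $\sqrt nX$ and $\sqrt nY$, with squared cost at least $4n$. If they differ, the last $2n$ coordinates alone contribute $12n$. Therefore
\[
\frac{\AW_2^2(\mu_n,\nu_n)}{4n+3}\ge\frac47,\qquad\text{while}\qquad\SCW_2(\mu_n,\nu_n)\to0.
\]
So \eqref{eq:perstep} has no analogue, with any modulus of continuity, for general laws with bounded covariance.
\end{example}

\end{document}
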